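\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\G{\Gamma}
\def\E{{\bf E}\,}
\def\Tr{{\rm Tr}\,}
\def\CC{{\cal C}}
\def\CJ{{\cal J}}
\def\bZ{\bar Z}
\def\eps{\varepsilon}
\def\ri{{\rm i}}

\begin{document}

\title{On the Riemann Hypothesis for the Harmonic Mean of the Ihara Zeta Function
of Random Graphs\footnote{{\bf MSC:} 05C31, 05C50, 05C80, 11M36, 60B20}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the harmonic mean $\bZ=1/\E Z_\G^{-1}$ of the Ihara zeta function of the
random graph $\G$ obtained by keeping each edge of a $(q+1)$-regular graph $G$
independently with probability $p\in(0,1)$. We prove that $\bZ$ has a functional
equation and that its non-real poles lie on the circle $|u|=(pq)^{-1/2}$. For the
Erd\H os--R\'enyi graphs, $\bZ$ satisfies the strong graph theory Riemann Hypothesis
exactly, for every $n\ge3$ and every $p$: all its poles lie on this circle, except
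for $\pm p^{-1/2}$ and at most one more real pair. For any regular $G$ and $pq\le1$,
all poles other than $\pm p^{-1/2}$ lie on the circle. For fixed $p$, $q\ge2$ and $k$,
and girth of $G$ tending to infinity, we find the asymptotic modulus of the $k$-th pole.
In this limit, poles leave the circle at a threshold of Kesten--Stigum type.
\end{abstract}

\section{Ihara zeta function of random graphs and its harmonic mean}

Let $\G$ be a finite simple graph with $n$ vertices and $m$ edges. Its Ihara zeta
function (IZF) is the Euler product $Z_\G(u)=\prod_{[C]}(1-u^{|C|})^{-1}$ over the
primitive closed paths without backtracking and tails, taken up to cyclic shifts.
By the theorems of Ihara, Hashimoto and Bass \cite{I,H,Ba},
$$
Z_\G(u)^{-1}=\det(I-uW_\G)=(1-u^2)^{m-n}\det\big(I-uA_\G+u^2(B_\G-I)\big),
\eqno(1.1)
$$
where $W_\G$ is the non-backtracking matrix indexed by the oriented edges, $A_\G$ is
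the adjacency matrix and $B_\G$ is the diagonal matrix of degrees. For a
$(q+1)$-regular graph $G$ with adjacency eigenvalues $\lambda_j$, this gives
$$
Z_G(u)^{-1}=(1-u^2)^{m-n}\prod_{j=1}^n(1-\lambda_ju+qu^2).
\eqno(1.2)
$$
Thus $Z_G$ has a functional equation with respect to $u\mapsto1/(qu)$, and its non-real
poles lie on the circle $|u|=q^{-1/2}$. For connected non-bipartite $G$, the (strong)
graph theory Riemann Hypothesis says that the zeros of all the quadratic factors
lie on this circle, except for the factor $(1-u)(1-qu)$. This is equivalent to the
Ramanujan property of $G$. For irregular graphs, the functional equation and the
circle are lost in general \cite{Te}.

Khorunzhiy \cite{K1} considered the Erd\H os--R\'enyi graphs with edge probability
$\rho/n$ and found the limiting eigenvalue distribution of the last matrix of (1.1)
for real $u=v/\sqrt\rho$, when $\rho\to\infty$ and $\rho=n^{o(1)}$. From this he derived
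a conjectural limit of $n^{-1}\E\log Z_\G$ and proposed that these graphs satisfy
``in average'' the weak Riemann Hypothesis, which concerns the interior of the circle.
An average of the same kind was studied for random regular graphs in \cite{F}.

Much is now known about typical graphs. For fixed $\rho>1$, the second pole has modulus
at least $\rho^{-1/2}-o(1)$ with high probability \cite{BLM}, and this bound is sharp
\cite{McK}. For $\rho\gg\log n$, the non-trivial poles approach the circle $|v|=1$
\cite{CZ,K2,WW}. All these statements are asymptotic, and computations at finite $\rho$
show the poles spread over a two-dimensional region \cite{SKZ,Te}.

In the present paper we ask whether the Riemann Hypothesis can hold in average
{\it exactly}, at finite $n$ and on both sides of the circle. Since $Z_\G^{-1}$ is a
polynomial, it is natural to average its coefficients. Let $G=(V,E)$ be a simple
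$(q+1)$-regular graph, $q\ge1$, with $n$ vertices and $m$ edges. Let $\G$ be the random
spanning subgraph that contains each edge independently with probability $p$, where
$0<p<1$. We put
$$
\bZ(u)=\big(\E Z_\G(u)^{-1}\big)^{-1},\qquad \kappa=pq.
\eqno(1.3)
$$
The Erd\H os--R\'enyi ensemble corresponds to $G=K_n$ and $\kappa=(n-2)p$. The
{\it critical circle} is $|u|=\kappa^{-1/2}$. As far as we know, the poles of (1.3) have
not been studied before.

In Section 2 we show that $\bZ$ has the form (1.2), as if it were the IZF of a regular
graph of degree $\kappa+1$. For $G=K_n$, all the quadratic factors but at most one have
their zeros on the critical circle. For $\kappa\le1$ this is true of all of them, whatever
$G$ is. In Section 3 we take $G$ of fixed degree and large girth, and show that inside the
critical circle the first poles of $\bZ(u)$ and of $Z_G(pu)$ have asymptotically the same
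moduli. Section 4 relates these results to the conjecture of \cite{K1} and to Ramanujan
graphs.

The closest earlier results concern uniformly random signs on the edges. There the mean
characteristic polynomial is the matching polynomial \cite{GG}, whose roots lie in
$[-2\sqrt q,2\sqrt q]$ by the Heilmann--Lieb theorem \cite{HL}; see \cite{HPS} for random
coverings and \cite{WF} for the corresponding polynomial in $u^2$. In the case of signs,
the cycles of $G$ contribute nothing to the mean. In our case they do contribute, and they
can push roots out of the interval. The reality of the roots follows from known results on
stable polynomials \cite{HL,LS,MSS}; the new part is the formula for $\bZ$ and the location
of the roots. For the latter we use a variant of Godsil's path tree \cite{Go} and a
continuous version of the barrier method of Marcus, Spielman and Srivastava \cite{MSS}.

\section{Poles of $\bZ(u)$ for finite graphs}

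We start with the facts on stable polynomials that we need (see \cite{Wa}). A real
polynomial $P(x,z)$ is {\it stable} if it has no zeros with ${\rm Im}\,x>0$,
${\rm Im}\,z>0$. Let $P$ be stable, and let $z$ range over a real interval where the
leading coefficient of $P(\cdot,z)$ does not vanish.

\begin{itemize}
\item[(S1)] The roots of $P(\cdot,z)$ are real. Taken in order, they are continuous
non-increasing functions of $z$.
\item[(S2)] If $P(x_0,\cdot)\not\equiv0$, the multiplicity of its root $z_0$ is at most
the multiplicity of the root $x_0$ of $P(\cdot,z_0)$.
\item[(S3)] If $P$ is monic in $x$ and affine in $z$, the roots for any two values of $z$
interlace.
\end{itemize}

\noindent Indeed, the roots are real by the Hurwitz theorem. A non-constant root has a
Puiseux expansion $x-x_0\sim c(z-z_0)^\gamma$ and avoids the upper half-plane when
${\rm Im}\,z>0$. Hence $\gamma\le1$, which gives (S2). Outside a finite set of $z_0$ the
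root is analytic, and then $\gamma=1$ and $c<0$, which gives (S1). Property (S3) is the
Hermite--Kakeya--Obreschkoff theorem.

For a symmetric matrix $M$ indexed by $V$ and numbers $s_e\ge0$, we put
$$
f(M)=\prod_{e=\{i,j\}\in E}(1-s_e\partial_i\partial_j)\,\det M,\qquad
\partial_i={\partial/\partial M_{ii}}.
\eqno(2.1)
$$
The determinant is quadratic in $M_{ij}=M_{ji}$ with leading coefficient
$-\partial_i\partial_j\det M$. Therefore $f(M)$ is the mean determinant of $M$ perturbed
on the edges by independent centered variables with variances $s_e$. In particular,
the degree of $f(M+zN)$ in $z$ is at most the rank of $N$. The next statement is a
case of the Lieb--Sokal lemma \cite{LS}.

\vskip 0.3cm
{\bf Lemma 1.} {\it If ${\rm Im}\,M$ is positive definite, then $f(M)\ne0$.}

\vskip 0.2cm
{\it Proof.} This is true for the determinant, and we apply the factors of (2.1) one by
one. Let $\tilde f$ be the polynomial obtained so far. Adding $z$ to $M_{ii}$ and $w$ to
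$M_{jj}$ turns $\tilde f(M)$ into $c_0+c_1z+c_2w+c_3zw$, which has no zeros with
${\rm Im}\,z\ge0$, ${\rm Im}\,w\ge0$. Suppose that $c_0-s_ec_3=0$. Then $s_e>0$ and
$c_3\ne0$. If $c_1c_2\ne0$, we get such a zero from $z^2=s_ec_2/c_1$, $w=-s_e/z$.
If $c_2=0$, we get one from $z=\ri\delta$, $w=-s_e/z-c_1/c_3$ with small $\delta>0$. The
case $c_1=0$ is symmetric. $\Box$

\vskip 0.3cm
For real symmetric $M$ and $N\ge0$, the polynomial $f(M+xI+zN)$ is therefore stable. So
$f(M+xI)=\prod_j(x+\xi_j)$ with real $\xi_1\le\dots\le\xi_n$, which we call the
{\it $f$-eigenvalues} of $M$. By (S1), they do not decrease when $N\ge0$ is added to $M$.
By (S3), the number of non-positive ones then drops by at most the rank of $N$.

\vskip 0.3cm
{\bf Theorem 1.} {\it The polynomial $\Psi(x)=\E\det(xI-A_\G)$ has real roots
$x_1\ge\dots\ge x_n$, and
$$
\bZ(u)^{-1}=(1-pu^2)^{m-n}\prod_{j=1}^n(1-x_ju+\kappa u^2).
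\eqno(2.2)
$$
Hence $u^n(1-pu^2)^{m-n}\bZ(u)$ is invariant under $u\mapsto1/(\kappa u)$, and every
non-real pole of $\bZ$ lies on the critical circle.}

\vskip 0.2cm
{\it Proof.} Put $\sigma^2=p(1-p)$. Then $\Psi(x)=f(xI-pA_G)$ with all $s_e=\sigma^2$, so
the roots are real.

Give a weight $w_b$ to each oriented edge $b$ of $G$, and denote the reversed edge by
$\bar b$. Let $W(w)$ be $W_G$ with column $b$ multiplied by $w_b$, and let $A(w)$ have
the entry $w_b$ at the place $b=(i,j)$. Assume that $w_bw_{\bar b}=y$ for all $b$. Then
$$
\det(I-W(w))=(1-y)^{m-n}\det\big((1+qy)I-A(w)\big).
\eqno(2.3)
$$
This follows from the argument of Bass. Let $S_{bi}=1$ if $b$ ends at $i$,
$S'_{ib}=w_b$ if $b$ starts at $i$, and $J_{b\bar b}=w_{\bar b}$, all other entries being
zero. Then $W(w)=SS'-J$, $J^2=yI$, $\det(I+J)=(1-y)^m$, $S'S=A(w)$ and
$S'JS=(q+1)yI$. For $y\ne1$, the left-hand side of (2.3) is thus
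$(1-y)^m\det\big(I-S'(I-J)S/(1-y)\big)$, as required.

Both determinants in (2.3) are affine in each $w_b$. If the pairs $(w_b,w_{\bar b})$ are
independent for different edges, the means of these determinants depend only on
$\E w_b$, $\E w_{\bar b}$ and $\E w_bw_{\bar b}$. We compare two choices,
$$
w_b=w_{\bar b}=u\,{\bf 1}_{\{b\in\G\}}
\qquad\hbox{and}\qquad
(w_b,w_{\bar b})=\big(u(p\pm\ri\sigma),\,u(p\mp\ri\sigma)\big),
$$
with a uniformly random sign in the second one. For both, the three moments are $pu$,
$pu$ and $pu^2$. For the first choice, $\det(I-W(w))=Z_\G(u)^{-1}$ by (1.1). For the
second, $w_bw_{\bar b}=pu^2$ is not random. We pass to the second choice, apply (2.3) and
return to the first one. This gives
$$
\E Z_\G(u)^{-1}=(1-pu^2)^{m-n}\,\E\det\big((1+\kappa u^2)I-uA_\G\big),
$$
which is (2.2). The two zeros of each quadratic factor have product $1/\kappa$, and they
are conjugate when they are not real. $\Box$

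\vskip 0.3cm
The zeros of the $j$-th factor lie on the critical circle if and only if
$|x_j|\le2\sqrt\kappa$. It remains to locate the roots $x_j$.

\vskip 0.3cm
{\bf Theorem 2.} {\it For every $(q+1)$-regular graph $G$, we have $|x_j|\le1+\kappa$ for
all $j$. If $\kappa\le1$, then $|x_j|\le2\sqrt\kappa$, so that all poles of $\bZ$ other
than $\pm p^{-1/2}$ lie on the critical circle.}

\vskip 0.2cm
{\it Proof.} For $U\subset V$, let $\Psi_U$ be the mean characteristic polynomial of the
subgraph of $\G$ induced on $U$, with $\Psi_\emptyset=1$. Let $\Psi(x)=0$. Take a minimal
$U$ with $\Psi_U(x)=0$ and a vertex $i_0\in U$. For a self-avoiding path
$P=(i_0,\dots,i_k)$ of $G$ in $U$, put $|P|=k$ and $\psi(P)=\Psi_{U\setminus P}(x)$. By
minimality, $\psi(P)\ne0$. Let $P^-$ be $P$ without its last vertex; for $k=0$ we have
$\psi(P^-)=\Psi_U(x)=0$. We expand the determinant in $\psi(P^-)$ according to the cycle
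of the permutation that contains $i_k$, and get
$$
x\psi(P)=\psi(P^-)+p\sum_{Q}\psi(Q)+\sum_{l\ge3}p^l\sum_{Q'}\psi(Q').
\eqno(2.4)
$$
Here $Q$ runs over the self-avoiding extensions of $P$ in $U$ by one vertex, and $Q'$ over
those by $l-1$ vertices that end at a neighbor of $i_k$.

Let $p\le\beta\le\sqrt p$. We take absolute values in (2.4), multiply by $\beta^{|P|}$
and sum over $P$. For a given path $Q$, the term $\beta^{|Q|}|\psi(Q)|$ appears on the
right once for each neighbor in $U$ of the last vertex of $Q$. Its coefficient is
\begin{itemize}
\item[--] $\beta$, if this neighbor is not on $Q$;
\item[--] $p/\beta$, if it is the preceding vertex of $Q$;
\item[--] $p^l\beta^{1-l}\le\beta$ with some $l\ge3$, if it is another vertex of $Q$.
\end{itemize}
Since $\beta\le p/\beta$, the total is at most $q\beta+p/\beta$, also when $|Q|=0$. Thus
$|x|\le q\beta+p/\beta$. The value $\beta=p$ gives the first bound. If $\kappa\le1$, the
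value $\beta=\sqrt{p/q}$ is allowed and gives the second one. $\Box$

\vskip 0.3cm
We turn to the Erd\H os--R\'enyi graphs. Let $h_k$ be the Hermite polynomials of variance
$\sigma^2=p(1-p)$, so that $h_0=1$, $h_1=y$ and $h_{k+1}=yh_k-k\sigma^2h_{k-1}$.

\vskip 0.3cm
{\bf Theorem 3.} {\it Let $G=K_n$, $n\ge3$, $0<p<1$ and $\kappa=(n-2)p$. Then
$$
\Psi(x)=h_n(x+p)-np\,h_{n-1}(x+p)
\eqno(2.5)
$$
and $2\sqrt\kappa>x_2>\dots>x_n>-2\sqrt\kappa$. Hence all poles of $\bZ$ lie on the
critical circle, except for $\pm p^{-1/2}$ and possibly the two zeros of
$1-x_1u+\kappa u^2$. If $\kappa\le1$, these two also lie on the circle. If $\kappa>1$, then}
$$
0\le1+\kappa-x_1\le{1\over n}+{2\over(n-1)(\kappa-1)}.
\eqno(2.6)
$$

\vskip 0.1cm
By (2.6), the exceptional factor plays the role of $(1-u)(1-qu)$ in (1.2).

\vskip 0.2cm
{\it Proof.} The determinant of ${\rm diag}(M_{ii}+p)$ minus $p$ times the all-ones matrix
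is $(1-p\sum_i\partial_i)\prod_i(M_{ii}+p)$. The operator of (2.1) maps a product of $k$ of
the variables $M_{ii}+p$ to the matching polynomial of $K_k$ with edge weight $\sigma^2$.
When all the variables are equal to $y=x+p$, this polynomial is $h_k(y)$. We obtain (2.5).

Let $y_1>\dots>y_n=-y_1$ be the zeros of $h_n$. Since $h_n'=nh_{n-1}$, we have
$\Psi/h_n=1-p\sum_k(y-y_k)^{-1}$. This function has one zero to the right of $y_1$ and one
in each interval $(y_{k+1},y_k)$. So the roots are simple and $|x_j|<p+y_1$ for $j\ge2$.

We claim that $y_1\le\sigma\sqrt{4n-9}$. For $n=3$ this is an equality. For $n\ge4$, take
$y=2c\sigma$ with $c>\sqrt{n-9/4}$. The ratios $r_k=h_k(y)/(\sigma h_{k-1}(y))$ satisfy
$r_1=2c$ and $r_{k+1}=2c-k/r_k$. By induction, $r_k\ge c$ for $k\le n-2$. Then
$$
r_{n-1}\ge2c-{n-2\over c}>{n-5/2\over c},\qquad
r_n>2c-{(n-1)c\over n-5/2}={(n-4)c\over n-5/2}\ge0.
$$
Hence $h_n(y)>0$, which proves the claim. By the Cauchy--Schwarz inequality,
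$$
p+y_1\le\sqrt p\,\big(\sqrt p+\sqrt{1-p}\,\sqrt{4n-9}\big)\le\sqrt{p(4n-8)}=2\sqrt\kappa .
$$

The case $\kappa\le1$ and the first inequality of (2.6) follow from Theorem 2. Let
$\kappa>1$. By (2.5), $x_1+p$ is the largest eigenvalue of the Jacobi matrix $\CJ$ with
diagonal $(np,0,\dots,0)$ and $\CJ_{j,j+1}=\sigma\sqrt{n-1-j}$, $0\le j\le n-2$. This
eigenvalue is positive, so we may extend $\CJ$ by zeros to all $j\ge0$. Put
$b=\sigma\sqrt{n-1}$ and $r=b/(np)$. Then $br=(1-p)(1-1/n)$, $r^2<1/\kappa$ and
$\CJ_{j,j+1}\ge b(1-j/(n-1))$ for all $j$. The Rayleigh quotient of the vector
$(r^j)_{j\ge0}$ gives
$$
x_1+p\ge np+br-{2br^3\over(n-1)(1-r^2)},
$$
and (2.6) follows. $\Box$

\section{Real poles of $\bZ(u)$ for graphs of large girth}

Let $R_1\le R_2\le\dots$ be the moduli of the poles of $Z_G$, counted with multiplicity,
and let $\bar R_1\le\bar R_2\le\dots$ be those of $\bZ$. By Theorem 1, a pole with
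$\bar R_k<\kappa^{-1/2}$ is real.

\vskip 0.3cm
{\bf Theorem 4.} {\it Fix $q\ge2$, $0<p<1$ and $k\ge1$. For any sequence of
$(q+1)$-regular graphs $G$ whose girth tends to infinity,}
$$
\bar R_k-\min\left({R_k\over p},\ {1\over\sqrt{pq}}\right)\to0.
\eqno(3.1)
$$

\vskip 0.1cm
No relation between the girth and $n$ is assumed. The proof switches on the variance of
the edges continuously. At the same time it moves the matrix so that the gradient of
$\log f$ stays almost constant. We need three lemmas.

Fix a real $u\ne0$ with $\omega=\kappa u^2<1$, and put
$$
a=pu,\qquad D=1-a^2,\qquad T={D\over1-pu^2}.
$$
Since $a^2<pu^2<1/2$, we have $D>1/2$ and $1<T<2$. For an edge $e$, let $L_e$ be the
matrix that vanishes outside $e\times e$ and has there the block
$$
{1\over D}\begin{pmatrix}1&-a\\-a&1\end{pmatrix}.
$$
This block has determinant $1/D$ and eigenvalues greater than $1/2$. The sum
$L=\sum_eL_e=D^{-1}((q+1)I-aA_G)$ satisfies $0\le L\le4(q+1)I$. We are going to compare
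the matrices
$$
X_0=L-qI={(1+qa^2)I-aA_G\over D},\qquad
Y=TL-qI={(1+\kappa u^2)I-puA_G\over1-pu^2}.
$$

For $1\le t\le T$, put $\tau=t^2-t$. Let $f_t$ be the polynomial (2.1) with all
$s_e=\tau/D$, and let $f_t^e$ be the same with the factor of the edge $e$ omitted. Then
$f_1=\det$. At $t=T$ we have $s_e=p(1-p)u^2/(1-pu^2)^2$, so the $f_T$-eigenvalues of $Y$
are
$$
{1-x_ju+\kappa u^2\over1-pu^2},\qquad j=1,\dots,n.
\eqno(3.2)
$$
Let $\CC_t$ be the set of real symmetric matrices whose $f_t$-eigenvalues are all
positive. It is open and is preserved by adding matrices $N\ge0$. For $M\in\CC_t$, we
define the symmetric matrix $g_t(M)$ by
$$
\Tr\big(Ng_t(M)\big)={d\over dz}\log f_t(M+zN)\Big|_{z=0}.
$$
Then $g_1(M)=M^{-1}$ and $\Tr g_t(M)=\sum_j1/\xi_j$. Finally, for $U\subset V$ we write
$f_{t,U}=\big(\prod_{i\notin U}\partial_i\big)f_t$, and similarly $f^e_{t,U}$. These are
the polynomials (2.1) of the subgraph induced on $U$, evaluated at the block $M_U$.

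\vskip 0.3cm
{\bf Lemma 2.} {\it Let $M\in\CC_t$. Then $f_{t,U}(M)>0$ for all $U$, and
$f^e_{t,U}(M)>0$ for $e\subset U$. For every edge $e$,
$$
f^e_t(M+zL_e)=f_t^e(M)(1+z\nu_1)(1+z\nu_2),\qquad 0<\nu_1\le\nu_2,
\eqno(3.3)
$$
where $\nu_1,\nu_2$ depend on $e,t,M$ and do not increase when $N\ge0$ is added to $M$.
Moreover, $\tau\nu_1\nu_2<1$ and}
$$
\Tr\big(L_eg_t(M)\big)={\nu_1+\nu_2\over1-\tau\nu_1\nu_2},\qquad
{\partial\over\partial t}\log f_t(M)=-\sum_e{(2t-1)\nu_1\nu_2\over1-\tau\nu_1\nu_2}.
\eqno(3.4)
$$

\vskip 0.1cm
{\it Proof.} Add $z$ to the diagonal entries outside $U$. Then $f_t$ becomes a polynomial
of degree at most $n-|U|$ that is positive for $z\ge0$, and $f_{t,U}$ is its coefficient
of this degree. So $f_{t,U}\ge0$ on the open set $\CC_t$. For $i\in U$, it is affine in
$M_{ii}$ with slope $f_{t,U\setminus\{i\}}$. Strict positivity follows by induction from
$f_{t,\emptyset}=1$. Also $f^e_{t,U}=f_{t,U}+(\tau/D)f_{t,U\setminus e}>0$.

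By Lemma 1 and the Hurwitz theorem, $\nu^2f_t^e(M+zN-\nu^{-1}L_e)$ is a stable polynomial
in $(\nu,z)$. Its leading coefficient in $\nu$ is $f_t^e(M+zN)$, which is positive for
$z\ge0$. By (S1), its roots $\nu_1,\nu_2$ are real and non-increasing in $z$. They are
non-negative because (3.3) is positive for $z\ge0$.

Let $e=\{i,j\}$. The coefficient of $z^2$ in (3.3) is
$D^{-1}\partial_i\partial_jf_t^e=D^{-1}f_{t,V\setminus e}>0$. Hence $\nu_1>0$,
$\partial_i\partial_jf_t^e=D\nu_1\nu_2f_t^e$ and $f_t=(1-\tau\nu_1\nu_2)f_t^e$. The
difference $f_t-f^e_t$ does not depend on the block $e\times e$, which gives the first
formula of (3.4). The second one follows from
$\partial f_t/\partial t=-(2t-1)D^{-1}\sum_e\partial_i\partial_jf^e_t$. $\Box$

\vskip 0.3cm
Given $\eps>0$, fix an integer $\ell\ge1$ with $\omega^\ell\le\eps$ and assume that the
girth exceeds $2\ell+2$. Then the set $U(e)$ of vertices at distance at most $\ell$ from
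an edge $e$ induces a tree. We call a real symmetric matrix $X$ {\it $\eps$-admissible}
if it is positive definite and, for every edge $e$,
$$
\Tr(L_eX^{-1})\le2+\eps,\qquad X_{U(e)}\le(X_0+\eps I)_{U(e)}.
\eqno(3.5)
$$
We use the constants $C_1=5+(4q+6)/(1-\omega)$, $C=3C_1+3$ and $K=\exp(C(T-1))$. They do
not depend on $G$ or $\eps$.

\vskip 0.3cm
{\bf Lemma 3.} {\it Let $X$ be $\eps$-admissible and $\zeta\ge\eps$. If
$M=X+(t-1+\zeta)L$ belongs to $\CC_t$, then $t\nu_1\ge1-C_1\zeta$ for every edge.}

\vskip 0.2cm
{\it Proof.} Let $U=U(e)$ and $M'=(t+\zeta)L-(q-\zeta)I$. By (3.5), $M_U\le M'_U$. We
raise the block $M_U$ to $M'_U$ and then send the diagonal entries outside $U$ to
$+\infty$. By Lemma 2, this does not increase $\nu_1$. So it suffices to bound the numbers
defined by (3.3) with $f^e_{t,U}$ and $M'$ in place of $f_t^e$ and $M$.

Put $\theta=t/D$. Then $1<\theta<2$ and $q(\theta-1)/\theta\le\omega$. The diagonal entries
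of $M'$ are $d=\theta+q(\theta-1)+\delta$ with $0\le\delta\le(2q+3)\zeta$, and its entries
on the edges are $-b$ with $b=(t+\zeta)a/D$. On a tree, (2.1) is a sum over matchings.
Each edge other than $e$ enters this sum with the weight $-(b^2+\tau/D)$, and
$$
b^2+\tau/D\ge a^2\theta^2+D\theta^2-\theta=\theta(\theta-1).
$$
Consider a full $q$-ary branch of height $j$ of our tree. Let $z_j$ be the value of (2.1)
on this branch divided by its value on the branch without the root. By Lemma 2, $z_j>0$.
We have $z_0=d$ and $z_{j+1}=d-q(b^2+\tau/D)/z_j$. Since $1-\theta/z\le(z-\theta)/\theta$
for $z>0$,
$$
z_{j+1}-\theta\le\delta+q(\theta-1)(1-\theta/z_j)\le\delta+\omega\,(z_j-\theta)_+ .
$$
As $z_0-\theta\le\delta+2$, we get
$(z_\ell-\theta)_+\le\delta/(1-\omega)+2\omega^\ell\le(C_1-1)\zeta/2$.

We now regard $L_e$ as a $2\times2$ matrix. Up to a positive factor,
$f^e_{t,U}(M'+zL_e)$ equals $\det(Q+zL_e)$, where
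$$
Q=\begin{pmatrix}z_\ell&-b\\-b&z_\ell\end{pmatrix}
\le(t+\zeta)L_e+(z_\ell-\theta)_+I\le(t+C_1\zeta)L_e.
$$
The matrix $Q$ is positive definite, because $z_\ell>0$ and $\det Q>0$. The numbers to be
bounded are the eigenvalues of $Q^{-1}L_e$. They are at least
$1/(t+C_1\zeta)\ge(1-C_1\zeta)/t$. $\Box$

\vskip 0.3cm
{\bf Lemma 4.} {\it If $X$ is $\eps$-admissible, then $\hat X=X+(T-1+K\eps)L$ belongs to
$\CC_T$ and}
$$
(X+K^2\eps L)^{-1}\le g_T(\hat X)\le X^{-1}.
\eqno(3.6)
$$

\vskip 0.1cm
{\it Proof.} Consider a path $M(t)=X+(t-1+\zeta(t))L\in\CC_t$ and a matrix $N\ge0$. By
(3.4), for $z\ge0$,
$$
{d\over dt}\log f_t(M(t)+zN)=\sum_eF(\nu_1,\nu_2),\qquad
F={(1+\zeta')(\nu_1+\nu_2)-(2t-1)\nu_1\nu_2\over1-\tau\nu_1\nu_2},
\eqno(3.7)
$$
where $\nu_1,\nu_2$ are taken at $M(t)+zN$. The function $F$ is symmetric, and
$$
(1-\tau\nu_1\nu_2)^2\,{\partial F\over\partial\nu_1}
=\zeta'(1+\tau\nu_2^2)+(1-t\nu_2)\big(1-(t-1)\nu_2\big).
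$$
Since $(t-1)^2\le\tau$, we have $|1-(t-1)\nu|\le1+\tau\nu^2$ for $\nu\ge0$. Suppose that at
$M(t)$, for all edges,
$$
|1-t\nu_1|<|\zeta'|,\qquad |1-t\nu_2|<|\zeta'|.
\eqno(3.8)
$$
Then both partial derivatives of $F$ have the sign of $\zeta'$ near this point. As
$\nu_1,\nu_2$ are continuous and non-increasing in $z$, the $z$-derivative of (3.7) at
$z=0$ is zero or has the sign of $-\zeta'$. This derivative equals
${d\over dt}\Tr(Ng_t(M(t)))$. Thus, while (3.8) holds, the matrix $g_t(M(t))$ is
non-increasing if $\zeta'>0$ and non-decreasing if $\zeta'<0$.

We first take $\zeta_+(t)=\eps\exp(C(t-1))$ and show that the corresponding path satisfies
$$
M_+(t)\in\CC_t,\qquad g_t(M_+(t))\le X^{-1}
\eqno(3.9)
$$
on $[1,T]$. This is true at $t=1$. The set of $t$ where (3.9) holds is closed, because
(3.9) bounds all $f_t$-eigenvalues from below by $1/\Tr X^{-1}$. Let (3.9) hold at some
$t$. Lemma 3 gives $t\nu_1\ge1-C_1\zeta_+$. By (3.4) and (3.5),
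$\nu_1+\nu_2+2\tau\nu_1\nu_2\le2+\eps$. If $t\nu_2\ge1$, this implies that
$$
t\nu_2\le t(2+\eps)-(2t-1)\,t\nu_1\le1+(2+3C_1)\zeta_+ .
$$
In all cases $t\nu_1$ and $t\nu_2$ are within $(C-1)\zeta_+$ of $1$. Since
$\zeta_+'=C\zeta_+$, the strict inequalities (3.8) hold at $t$, and hence near $t$. So
(3.9) extends to the right of $t$, and therefore holds on $[1,T]$. As $M_+(T)=\hat X$, we
get $\hat X\in\CC_T$ and the upper bound of (3.6).

Next we take $\zeta_-(t)=\eps\exp(C(2T-t-1))\ge\zeta_+(t)$. Then $M_-(t)\ge M_+(t)$, so
$M_-(t)\in\CC_t$. On this path $t\nu_2\le1+(C-1)\zeta_-$ by the monotonicity in Lemma 2,
and $t\nu_1\ge1-C_1\zeta_-$ by Lemma 3. Thus (3.8) holds with $\zeta_-'=-C\zeta_-$, and
$g_t(M_-(t))$ is non-decreasing. Since $M_-(1)=X+K^2\eps L$ and $M_-(T)=\hat X$, we get
the lower bound. $\Box$

\vskip 0.3cm
{\it Proof of Theorem 4.} Fix $u$ as above and $0<\eta<(1-|a|\sqrt q)^2$. We show that
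the following two statements hold when the girth is large enough in terms of
$p,q,u,\eta,k$.

\begin{itemize}
\item[(A)] The number of values (3.2) that are $\le-\eta$ is at most the number of
eigenvalues of $X_0$ that are $<\eta$.
\item[(B)] If $X_0$ has at least $k$ eigenvalues $\le-\eta$, then at least $k$ of the
values (3.2) are $\le0$.
\end{itemize}

Put $\gamma=1/(4k)$ and choose $\eps>0$ with $4(q+1)K^2\eps\le\gamma\eta$. Let
$N=(\eta I-X_0)_+$ and $X=X_0+N\ge\eta I$. The matrices $N$ and $X^{-1}$ are fixed
continuous functions of $A_G$. We approximate these functions by polynomials on
$[-q-1,q+1]$. It follows that, as the girth grows, the entries of $N$ and $X^{-1}$ on the
diagonal and on the edges converge uniformly to their values on the $(q+1)$-regular tree.

The spectrum of the tree is $[-2\sqrt q,2\sqrt q]$. So on the tree $N=0$, and
$X^{-1}=X_0^{-1}$ has the entries $a^{{\rm dist}(i,j)}$; indeed, this function is square
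summable in $j$ and solves the required equation. Therefore
$$
\max_iN_{ii}\to0,\qquad \max_e|\Tr(L_eX^{-1})-2|\to0.
\eqno(3.10)
$$
Since $N_{U(e)}\le|U(e)|\max_iN_{ii}\cdot I$, the matrix $X$ is $\eps$-admissible for
large girth. By Lemma 4, $\hat X=Y+N+K\eps L\in\CC_T$, and hence $Y+\eta I+N\in\CC_T$. So
the number of non-positive $f_T$-eigenvalues of $Y+\eta I$ is at most the rank of $N$.
This is (A).

To prove (B), let $\Pi$ be the orthogonal projection onto the span of $k$ orthonormal
eigenvectors of $X_0$ with eigenvalues $\le-\eta$. Then $X\Pi=\eta\Pi$ and $N\ge2\eta\Pi$.
By Lemma 1 and the Hurwitz theorem,
$$
f_T(\hat X-z\Pi)=f_T(\hat X)\prod_{l=1}^k(1-z\beta_l)
\eqno(3.11)
$$
with real $\beta_l$. The lower bound of (3.6) gives
$$
\eta\sum_l\beta_l=\eta\,\Tr\big(\Pi g_T(\hat X)\big)
\ge\eta\,\Tr\big(\Pi(X+\gamma\eta I)^{-1}\big)={k\over1+\gamma}\ge k-{1\over4}.
$$
The matrix $X'=X-(1-\gamma)\eta\Pi$ satisfies $0<X'\le X$ and
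$X'^{-1}\le X^{-1}+N/(2\gamma\eta^2)$. By (3.10), it is also $\eps$-admissible for large
girth. Lemma 4 gives $\hat X-(1-\gamma)\eta\Pi\in\CC_T$, so (3.11) is positive for
$z\le(1-\gamma)\eta$, and $\eta\beta_l<1/(1-\gamma)$ for all $l$. Since
$(k-1)/(1-\gamma)<k-3/4$, each $\eta\beta_l$ exceeds $1/2$. Hence (3.11) has $k$ roots in
$(0,2\eta)$, counted with multiplicity.

By (S2), at a root of multiplicity $j$ at least $j$ of the $f_T$-eigenvalues of
$\hat X-z\Pi$ vanish. Each of them is non-increasing in $z$ and vanishes at most once,
since otherwise (3.11) would vanish on an interval. So $\hat X-2\eta\Pi$ has at least $k$
non-positive $f_T$-eigenvalues. As $Y\le\hat X-2\eta\Pi$, statement (B) follows.

Let $\lambda^{(k)}$ and $x^{(k)}$ be the $k$-th largest of the numbers $|\lambda_j|$ and
$|x_j|$, respectively. By (1.2) and (2.2), $R_k$ and $\bar R_k$ are the least moduli of
the zeros of $1-\lambda^{(k)}w+qw^2$ and $1-x^{(k)}w+\kappa w^2$. Both sequences are
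bounded, so we may assume that $\lambda^{(k)}\to\lambda$ and $x^{(k)}\to x$. Then
$R_k\to R$ and $\bar R_k\to\bar R\le\kappa^{-1/2}$.

Let $0<w<\min(R/p,\kappa^{-1/2})$. Then $1-\lambda pw+qp^2w^2>0$. For small $\eta$ and
large girth, the two matrices $X_0$ with $u=\pm w$ have together at most $k-1$
eigenvalues below $\eta$. By (A), $1-x^{(k)}w+\kappa w^2>-\eta$. Since $\eta$ is
arbitrarily small, $1-xw+\kappa w^2\ge0$, and so $\bar R\ge w$.

Now let $R/p<w<\kappa^{-1/2}$. Then $1-\lambda pw+qp^2w^2<0$. For small $\eta$ and large
girth, the same two matrices have together at least $k$ eigenvalues $\le-\eta$. We apply
(B) to each of them, with $k$ replaced by a smaller number if necessary. This gives
$1-x^{(k)}w+\kappa w^2\le0$, and so $\bar R\le w$. Therefore
$\bar R=\min(R/p,\kappa^{-1/2})$. $\Box$

\section{Applications to the graph theory Riemann Hypothesis}

We first return to the ensemble of \cite{K1}. Relation (3.3) of that paper is the
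conjecture that $n^{-1}\E\log Z_\G(v/\sqrt\rho)$ converges, for $-1<v<1$, to $v^2/2$ minus
a logarithmic integral of the semicircle law. For the harmonic mean, the same expression
is the limit at complex $v$ as well, and $\rho$ need not tend to infinity.

\vskip 0.3cm
{\bf Corollary 1.} {\it Let $G=K_n$ and $p=\rho/n$ with $0<\rho=o(n)$. For every complex
$v\notin[0,\infty)$ with $|v|\ne1$,
$$
\lim_{n\to\infty}{1\over n}\log\big|\bZ(v/\sqrt\rho)\big|
={{\rm Re}\,v^2\over2}-{1\over2\pi}\int_{-2}^2\log|1+v^2-v\lambda|\,\sqrt{4-\lambda^2}\,d\lambda.
\eqno(4.1)
$$
The right-hand side vanishes for $|v|<1$.}

\vskip 0.2cm
{\it Proof.} The first factor of (2.2) is $(1-v^2/n)^{n(n-3)/2}$, and it gives the first
term. By Theorem 3 and its proof, the numbers $x_j/\sqrt\rho$, $j\ge2$, lie in $[-2,2]$ and
interlace with $(y_k-p)/\sqrt\rho$. Since $p\to0$, their distribution tends to the
semicircle law, as does that of the rescaled Hermite zeros. We have
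$v+1/v\notin[-2,\infty)$ and $-2\le x_1/\sqrt\rho\le2\sqrt n$. So the integrand is
continuous, and the factor with $j=1$ contributes $O(n^{-1}\log n)$. For $|v|<1$, the
expansion $\log(1-2v\cos\phi+v^2)=-2\sum_{l\ge1}l^{-1}v^l\cos l\phi$ shows that the
second term of (4.1) cancels the first one. $\Box$

\vskip 0.3cm
The moments computed in \cite{K1} have corrections of order $1/\rho$. In (4.1) there are
no such corrections, even when $\rho$ is fixed.

For graphs of large girth, Theorem 4 with $k=2$ gives a criterion. Let $\mu=1/R_2$ be the
second largest modulus of an eigenvalue of $W_G$.

\vskip 0.3cm
{\bf Corollary 2.} {\it Under the conditions of Theorem 4, $\bar R_2\to(pq)^{-1/2}$ if and
only if
$$
\limsup\,(p\mu)^2\le pq.
\eqno(4.2)
$$
This holds for every $p$ if the graphs $G$ are connected, non-bipartite and Ramanujan.}

\vskip 0.3cm
Ramanujan graphs of this kind with growing girth are constructed in \cite{LPS}. Condition
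(4.2) compares the square of the second eigenvalue of $pW_G$ with the first one. It has
the same form as the Kesten--Stigum condition for the stochastic block model \cite{BLM}.

Theorem 4 also shows that Theorem 2 is sharp. Let $pq>1$ and let $G$ consist of $k$
disjoint copies of a graph of growing girth. Then $R_k=1/q$, so $k$ poles of $\bZ$ have
moduli that tend to $1/\kappa<\kappa^{-1/2}$. The same happens if the copies are joined
cyclically by re-routing one edge in each of them, because the indicators of the copies
still give $k$ eigenvalues that tend to $q+1$. Thus the Riemann Hypothesis for $\bZ$ holds
for all $(q+1)$-regular graphs, $q\ge2$, exactly up to $p=1/q$, the percolation threshold
of the regular tree.

All these results concern the harmonic mean (1.3). They do not locate the poles of an
individual graph $\G$, and they do not prove the convergence of $n^{-1}\E\log Z_\G$.

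\end{document}
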